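# Untruncated Least Squares on Scrambled Wavelets: Sharp Risk Bounds for Regular Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Munos proved an excess risk bound of order $(\log N)/\sqrt N$ for least squares on $P$ Gaussian random features, after truncating the estimate at a known bound on the target. We analyze the estimate without truncation. Suppose that the kernel space of the features is $H^s([0,1]^d)$ with $s>d/2$, that the input density is bounded above and below, and that the noise has variance $\sigma^2$. Fix $\theta<1$, and let $P$ lie between a constant and $\theta N$. For every square-integrable target, the expected excess risk equals $\sigma^2P/N$ plus the expected approximation error, up to a factor $1+O(P/N)$. The order of this correction is optimal. With $P$ tuned, we obtain the minimax rate on $H^{s'}$ for every $0<s'\le s$, uniformly down to zero noise. For targets in $H^s$ and sub-Gaussian noise we also obtain the minimax sup-norm rate. For general kernel spaces, under observable conditions on the Gram matrix, we prove a logarithm-free excess risk bound and, for Gaussian noise, near-minimaxity for all continuous linear functionals at once.

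## 1 Introduction

We observe i.i.d. pairs $(x_n,y_n)_{n\le N}$ with $x_n\sim\mathcal P$ and
$$y_n=f(x_n)+\eta_n .$$
The target $f$ belongs to $L^2(\mathcal P)$, whose norm is written $\|\cdot\|_{\mathcal P}$. Given $x_n$, the noise is centered and has variance at most $\sigma^2$. The excess risk of a function $g$ is $\|g-f\|_{\mathcal P}^2$.

**Regression with random subspaces.** Let $\mathcal K$ be a separable reproducing kernel Hilbert space of measurable functions, called the *kernel space*. Let $(\varphi_i)$ be an orthonormal basis, and assume $\Phi^2=\sup_x\sum_i\varphi_i(x)^2<\infty$. The random features are
$$\psi_p=\sum_i\xi_{p,i}\varphi_i,\qquad 1\le p\le P,$$
with i.i.d. standard Gaussian coefficients independent of the data. Their span is $\mathcal G_P$. With $\Psi=(\psi_p(x_n))_{n,p}$, the ordinary least-squares estimate is
$$\hat g=\sum_p\hat\beta_p\psi_p,\qquad \hat\beta=\Psi^\dagger y .$$

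Maillard and Munos [14] assume $f\in\mathcal K$ and a known bound $\|f\|_\infty\le L$. Their main result, Theorem 9, concerns the truncation $T_L\hat g$ at $\pm L$:
$$\mathbb E\|T_L\hat g-f\|_{\mathcal P}^2\lesssim\max(\sigma^2,L^2)\frac{P\log N}{N}+\big(\Phi^2\|f\|_{\mathcal K}^2+L^2\big)\frac{\log P}{P}.\tag{1}$$
Their examples are Brownian sheets, for which $\mathcal K$ is the Cameron–Martin space, and scrambled wavelets, for which $\mathcal K$ is a Sobolev space.

**Motivation.** The factor $\log N$ in (1) can now be removed [17], but the costs of truncation remain. The target must be bounded, the term $L^2P/N$ survives when there is no noise, and nothing is learned about the error at a given point. The classical way to control least squares more closely is to show that the empirical and population norms are equivalent on the model space. With independent inputs, this argument requires $N\gtrsim P\log N$ [4]. We ask what the risk of $\hat g$ itself is, including when $P$ is proportional to $N$.

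**Contribution.** Define
$$a_P(f)=\mathbb E\inf_{g\in\mathcal G_P}\|f-g\|_{\mathcal P}^2,\qquad \mathcal A(f,\lambda)=\min_{u\in\mathcal K}\big\{\|f-u\|_{\mathcal P}^2+\lambda\|u\|_{\mathcal K}^2\big\}.$$
Our main result, Theorem 4, concerns $\mathcal K=H^s([0,1]^d)$ and input densities bounded above and below. For $\theta<1$, $P_0\le P\le\theta N$ and every $f\in L^2$, it gives
$$\mathbb E\|\hat g-f\|_{\mathcal P}^2\le\Big(1+C\frac PN\Big)\Big(\sigma^2\frac PN+a_P(f)\Big),\qquad a_P(f)\asymp\mathcal A(f,P^{-2s/d}).$$
When the noise variance equals $\sigma^2$, the risk is at least $\sigma^2P/N+a_P(f)$. So the bound is sharp for each target, with leading constant one. Theorem 6 treats the sup-norm.

Unlike (1), these results restrict the input law. Section 4 shows that some restriction is necessary without truncation. For general kernel spaces and inputs, Theorems 3 and 7 use instead a condition that can be checked on the Gram matrix.

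Section 2 develops the tools, Section 3 states the risk bounds, and Section 4 compares them with earlier work. The longer proofs are in the appendices.

## 2 Elements of theory about Gaussian least squares

In this section the inputs are fixed. Least squares on Gaussian features is known to behave like kernel ridge regression with an implicit penalty [1, 11, 13]. We need a finite-sample moment form of this principle, and we include its proof.

### 2.1 Notation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal K$, and $K_x$ for the representer of evaluation at $x$. Write $\|\cdot\|_k$ for the $L^k$ norm over the features. Set
$$A=\sum_nK_{x_n}\otimes K_{x_n},\qquad R_\gamma=(A+\gamma)^{-1}\quad(\gamma>0).$$
Note that $\gamma\|R_\gamma a\|^2\le\langle a,R_\gamma a\rangle$. The positive eigenvalues $\kappa_1\ge\dots\ge\kappa_r$ of $A$ are those of the Gram matrix. With $p_j=\kappa_j/(\kappa_j+\gamma)$, put
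$$F(\gamma)=\sum_jp_j,\qquad D(\gamma)=\sum_jp_j(1-p_j).$$
Then $D\le F\le r-D$. If $r>P$, let $\hat\gamma$ be the solution of $F(\hat\gamma)=P$. For $z>0$ we have
$$F(\gamma/z)-F(\gamma)=\sum_j\frac{p_j(1-p_j)(z-1)}{1-p_j+p_jz},$$
and therefore
$$D(\gamma)(1-1/z)\le F(\gamma/z)-F(\gamma)\le D(\gamma)(z-1).\tag{2}$$

For $a\in\mathcal K$, let $\xi(a)=(\sum_i\xi_{p,i}\langle a,\varphi_i\rangle)_{p\le P}$. This linear map sends orthonormal vectors to independent $\mathcal N(0,I_P)$ vectors. When $r\ge P$, the matrix $M=\Psi^\top\Psi$ is almost surely invertible, and we set
$$Q(a,b)=\xi(a)^\top M^{-1}\xi(b).$$
Thus $\hat g(x)=Q(K_x,\sum_ny_nK_{x_n})$.

Let $\hat g_0$ be the estimate computed from the noiseless values $f(x_n)$, and put
$$e=\hat g_0-f,\qquad q(x)=Q(K_x,K_x),\qquad f_\gamma=R_\gamma\sum_nf(x_n)K_{x_n}.$$
The function $f_\gamma$ minimizes $\sum_n(u-f)(x_n)^2+\gamma\|u\|^2$. The difference $\hat g(x)-\hat g_0(x)$ is a linear combination of the $\eta_n$ whose squared coefficients sum to $q(x)$. Hence
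$$\mathbb E_\eta(\hat g-f)(x)^2\le e(x)^2+\sigma^2q(x),\tag{3}$$
with equality if the conditional variance of the noise equals $\sigma^2$.

### 2.2 Comparison with ridge regression

**Lemma 1.** *Let $\zeta_0,\dots,\zeta_r$ be independent $\mathcal N(0,I_P)$ vectors, and let $T=\zeta_0^\top(\sum_{j\ge1}\kappa_j\zeta_j\zeta_j^\top)^{-1}\zeta_0$. Suppose $k\ge2$, $|F(\gamma)-P|\le2$ and $D=D(\gamma)\ge16k$. Then $Z=\max\{\gamma T,(\gamma T)^{-1}\}-1$ satisfies $\|Z\|_k\le4\sqrt{k/D}$.*

**Proof.** The hypotheses imply $r>P\ge2$. Write $W=\sum_{j\ge1}\kappa_j\zeta_j\zeta_j^\top$, $c_j=\zeta_0^\top W^{-1}\zeta_j$ and $h_j=\kappa_j\zeta_j^\top W^{-1}\zeta_j$. Then $\sum_jh_j=P$ and $\sum_j\kappa_jc_j^2=T$.

Let $\partial_j$ denote differentiation along the rotation with $\partial_j\zeta_0=\zeta_j$ and $\partial_j\zeta_j=-\zeta_0$. Direct computation gives
$$\partial_jT=2c_j(1+\kappa_jT),\qquad \kappa_j\partial_jc_j=h_j(1+\kappa_jT)-\kappa_jT+\kappa_j^2c_j^2 .$$
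Put $U=\log(\gamma T)$. For smooth $\phi$, with $\phi$ and $\phi'$ bounded,
$$\partial_j\frac{\kappa_jc_j\phi(U)}{1+\kappa_jT}=\Big(h_j-\frac{\kappa_jT}{1+\kappa_jT}-\frac{\kappa_j^2c_j^2}{1+\kappa_jT}\Big)\phi(U)+\frac{2\kappa_jc_j^2}{T}\phi'(U).$$
The right side is bounded. The rotation preserves the Gaussian law, and almost every orbit keeps $W$ invertible and $T>0$. So the right side has mean zero. Summing over $j$ gives
$$\mathbb E\big[(F(1/T)-P+\omega)\phi(U)\big]=2\,\mathbb E\phi'(U),\qquad \omega=\sum_j\frac{\kappa_j^2c_j^2}{1+\kappa_jT}\in[0,1].$$
Since $U$ has no atoms, this extends by mollification to bounded, Lipschitz, piecewise smooth $\phi$.

We have $Z=e^{|U|}-1$ and $|F(\gamma)-P+\omega|\le3$. By (2),
$$\operatorname{sign}(U)\,\big(F(1/T)-F(\gamma)\big)\ge DZ/(1+Z).$$
Fix $b>0$, let $z=\min(Z,b)$, and take $\phi(U)=\operatorname{sign}(U)z^{k-1}(1+z)$. The identity and Hölder's inequality yield
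$$D\,\mathbb Ez^k\le(2k+3)\,\mathbb E[z^{k-2}(1+z)^2]\le4k\,\|z\|_k^{k-2}(1+\|z\|_k)^2 .$$
Thus $\|z\|_k/(1+\|z\|_k)\le2\sqrt{k/D}\le1/2$. Let $b\to\infty$. ∎

**Lemma 2.** *Suppose $k\ge2$, $|F(\gamma)-P|\le1$ and $D=D(\gamma)\ge17k$. For all $a,b\in\mathcal K$,*
$$\|Q(a,b)-\langle a,R_\gamma b\rangle\|_k\le6\sqrt{k/D}\;\gamma\,\|R_\gamma a\|\,\|R_\gamma b\| .$$

**Proof.** First let $b=a\ne0$, and put $\pi(u)=\langle a,R_ua\rangle$. Work in a space of dimension $r+1$ containing $a$ and the range of $A$, adjoining a dimension if necessary.

For $u>0$, the operator $A-a\otimes a/\pi(u)$ has the eigenvector $R_ua$ with eigenvalue $-u$. By interlacing, its other eigenvalues satisfy $\kappa_{j+1}\le\kappa_j'\le\kappa_j$, where $\kappa_{r+1}=0$. Expanding in its eigenbasis gives
$$M-\xi(a)\xi(a)^\top/\pi(u)=\sum_{j=1}^r\kappa_j'\zeta_j\zeta_j^\top-u\,\zeta_0\zeta_0^\top$$
with independent standard Gaussian $\zeta_j$. The left side is positive semidefinite exactly when $Q(a,a)\le\pi(u)$. The right side is positive semidefinite exactly when the variable $T$ with weights $(\kappa'_j)$ is at most $1/u$.

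Let $T^-$ and $T^+$ have weights $(\kappa_1,\dots,\kappa_r)$ and $(\kappa_2,\dots,\kappa_r)$. Since $T$ decreases in each weight,
$$\mathbb P(T^+\le1/u)\le\mathbb P(Q(a,a)\le\pi(u))\le\mathbb P(T^-\le1/u)\qquad(u>0).$$
The function $\pi$ is continuous and decreases strictly to zero. Hence $Q(a,a)$ lies stochastically between $\pi(1/T^-)$ and $\pi(1/T^+)$. The resolvent identity gives
$$|\pi(u)-\pi(\gamma)|\le\big(\max\{u/\gamma,\gamma/u\}-1\big)\,\gamma\|R_\gamma a\|^2 .$$
Deleting $\kappa_1$ changes $F$ by at most $1$ and $D$ by at most $1/4$, so Lemma 1 applies to both $T^\pm$. Bounding the positive and negative parts separately proves the claim, because $4\sqrt2\sqrt{k/(D-1/4)}\le6\sqrt{k/D}$.

In general, normalize $\|R_\gamma a\|=\|R_\gamma b\|=1$ and polarize, using $\|R_\gamma(a+b)\|^2+\|R_\gamma(a-b)\|^2=4$. ∎

In particular, under the hypotheses of Lemma 2,
$$\|q(x)\|_k\le\tfrac52\langle K_x,R_\gamma K_x\rangle,\qquad \|e(x)\|_k^2\le2(f_\gamma-f)(x)^2+\frac{72k}{D}\gamma^2\|R_\gamma K_x\|^2\|f_\gamma\|^2.\tag{4}$$

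## 3 Back to regression

### 3.1 Linear functionals of the target

A continuous functional $\ell=\langle a,\cdot\rangle$ acts on the features term by term, so that $\ell(\hat g)=\hat\beta^\top\xi(a)$. For $a=K_x$ this is $\hat g(x)$.

**Theorem 3.** *Fix any inputs and any $\sigma,\tau>0$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Set $\gamma=\sigma^2/\tau^2$ and $P=\lceil F(\gamma)\rceil$, and suppose $D(\gamma)\ge34$. Then, for every continuous linear functional $\ell$ on $\mathcal K$,*
$$\sup_{\|f\|\le\tau}\mathbb E(\ell(\hat g)-\ell(f))^2\le\frac52\Big(1+\sqrt{72/D(\gamma)}\Big)^2\;\inf_{\hat\ell}\sup_{\|f\|\le\tau}\mathbb E(\hat\ell-\ell(f))^2,$$
*where the infimum is over all estimators.*

**Proof.** Let $a\ne0$, $\varepsilon=\sqrt{72/D(\gamma)}$ and $V=\sigma^2\langle a,R_\gamma a\rangle$. The risk of $\ell(\hat g)$ is
$$\|Q(a,Af)-\langle a,f\rangle\|_2^2+\sigma^2\,\mathbb EQ(a,a).$$
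We have $\langle a,R_\gamma Af-f\rangle=-\gamma\langle R_\gamma a,f\rangle$ and $\|R_\gamma Af\|\le\tau$. By Lemma 2, the first term is at most $(1+\varepsilon)^2\tau^2\gamma^2\|R_\gamma a\|^2\le(1+\varepsilon)^2V$. The second is at most $(1+\varepsilon)V$.

For the lower bound we use a one-dimensional subfamily, as in [8]. Take $f=\vartheta u$ with $u=R_\gamma a/\|R_\gamma a\|$ and $|\vartheta|\le\tau$. A sufficient statistic has law $\mathcal N(\vartheta,v)$, where $v=\sigma^2/\langle u,Au\rangle\in(0,\infty]$. The minimax quadratic risk for such a bounded normal mean is at least $\frac45(\tau^{-2}+v^{-1})^{-1}$ [9]. The minimax risk for $\ell$ is therefore at least
$$\frac45\,\frac{\sigma^2\langle a,u\rangle^2}{\langle u,(A+\gamma)u\rangle}=\frac45V .\qquad∎$$

The number of features does not depend on $\ell$. One fit is therefore near-minimax at every point, including points far from the data.

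### 3.2 Excess risk bounds for scrambled wavelets

**Assumption (S).** The input space is $\mathcal X=[0,1]^d$. The kernel space is $H^s(\mathcal X)$ with an equivalent norm, where $s>d/2$. The law $\mathcal P$ has a density bounded above and below by positive constants.

The condition on $\mathcal K$ holds for scrambled wavelets built on a wavelet basis of $H^s(\mathcal X)$, coarse scaling functions included. It also holds for Matérn fields. Under (S) we use the continuous versions of the features.

**Theorem 4.** *Assume (S) and fix $\theta\in(0,1)$. There are $P_0,c,C>0$, depending only on $\theta$ and the constants in (S), such that for all $P_0\le P\le\theta N$ and $f\in L^2(\mathcal P)$,*
$$\mathbb E\|\hat g-f\|_{\mathcal P}^2\le\Big(1+C\frac PN\Big)\Big(\sigma^2\frac PN+a_P(f)\Big),\tag{5}$$
$$c\,\mathcal A(f,P^{-2s/d})\le a_P(f)\le C\,\mathcal A(f,P^{-2s/d}).\tag{6}$$
*If the conditional variance of the noise equals $\sigma^2$, then also*
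$$\mathbb E\|\hat g-f\|_{\mathcal P}^2\ge\sigma^2\frac{P}{N+1-P}+a_P(f).\tag{7}$$

The proof is in Appendix A. The expectations are over the inputs, the noise and the features, with no event excluded. Taking $f=0$ in (7) shows that the correction in (5) cannot be of smaller order than $P/N$.

**Corollary 5.** *Assume (S). Let $0<s'\le s$, $\tau>0$ and $0\le\sigma^2\le N\tau^2$, with $N$ larger than a constant. Put $m=\min\{N,(N\tau^2/\sigma^2)^{d/(2s'+d)}\}$, and choose $P\asymp m$ in $[P_0,\theta N]$. Then*
$$\sup_{\|f\|_{H^{s'}}\le\tau}\mathbb E\|\hat g-f\|_{\mathcal P}^2\le C\tau^2\max\Big\{N^{-2s'/d},\Big(\frac{\sigma^2}{N\tau^2}\Big)^{2s'/(2s'+d)}\Big\},$$
*with $C$ independent of $N,\sigma,\tau$. For Gaussian noise this is the minimax order.*

**Proof.** Extend $f$ to $\mathbb R^d$ and remove the frequencies above $P^{1/d}$. This gives $\mathcal A(f,P^{-2s/d})\le C\tau^2P^{-2s'/d}$. Also $\sigma^2m/N\le\tau^2m^{-2s'/d}$. The upper bound follows from Theorem 4.

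The lower bound is the usual one. Put signs on $\asymp m$ disjoint smooth bumps of height $c\tau m^{-s'/d}$. If $m=N$, each bump receives no input with probability bounded below. Otherwise, changing one sign has bounded Kullback–Leibler divergence. In both cases Assouad's lemma gives a risk of at least $c\tau^2m^{-2s'/d}$. ∎

For fixed $\sigma,\tau>0$ and $s'=s$, the rate $(\log N)/\sqrt N$ becomes $N^{-2s/(2s+d)}$. The corollary also covers $s'\le d/2$, a range left open in [14], where the target may be unbounded.

**Theorem 6.** *Assume (S). Let $f\in\mathcal K$, and suppose $\mathbb E[e^{u\eta_n}\mid x_n]\le e^{u^2\sigma^2/2}$ for all real $u$. There are $P_0,C$, depending only on the constants in (S), such that for $N\ge2$ and $P_0\log N\le P\le N/\log N$,*
$$\mathbb E\|\hat g-f\|_\infty^2\le C\Big(\sigma^2\frac{P\log N}{N}+\|f\|_{\mathcal K}^2\,P^{1-2s/d}\Big).$$

The proof is in Appendix B. Choosing $P\asymp(N/\log N)^{d/(2s)}$ gives the rate $(\log N/N)^{1-d/(2s)}$. This is the classical minimax order for squared sup-norm loss on $H^s$ at a fixed noise level [19].

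### 3.3 Excess risk bounds for general kernel spaces

We now drop (S). Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E\,K_{x_1}\otimes K_{x_1}$, and set
$$\lambda_P=\min_{0\le m<P}\frac{\sum_{j>m}\mu_j}{P-m}\le\frac{\Phi^2}{P}.$$
For $k\ge1$, consider the event
$$E_k=\{r>P,\ \hat\gamma\ge\Phi^2,\ D(\hat\gamma)\ge35k\},$$
which depends only on the Gram matrix.

**Theorem 7.** *For any input law and any $f\in L^2(\mathcal P)$, let $\mathcal R_k=\mathbb E_{x,y}[\mathbf 1_{E_k}\|\hat g-f\|_{\mathcal P}^2]$, a function of the features. With an absolute constant $C$,*
$$\|\mathcal R_k\|_k\le5\sigma^2\frac PN+Ck\,\mathcal A(f,\lambda_P).$$

The case $k=1$ is a bound in expectation. By Markov's inequality, $\mathcal R_k$ is at most three times the right side with probability at least $1-3^{-k}$ over the features. For $f\in\mathcal K$ we have $\mathcal A(f,\lambda_P)\le\Phi^2\|f\|_{\mathcal K}^2/P$. On $E_1$, we thus obtain (1) without truncation, without $L$ and without logarithms.

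The event is likely for regular spectra. Put $d_{\rm eff}(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$.

**Lemma 8.** *Suppose $\Phi^2/N\le\lambda'\le\lambda''$, $d_{\rm eff}(\lambda')\ge8P$, $d_{\rm eff}(\lambda'')\le P/2$ and $P\lambda'/\lambda''\ge35k$. Then $\mathbb P(E_k)\ge1-2e^{-P/6}$.*

Both statements are proved in Appendix C.

**Example: Brownian sheets.** For uniform inputs, $\mu_j\asymp j^{-2}\log^{2d-2}(j+1)$. Hence $\lambda_P\asymp\mu_P$, and we can take $\lambda'$ and $\lambda''$ of the same order. Fix $\sigma$ and a Cameron–Martin target, and let $P\asymp(N\log^{2d-2}N)^{1/3}$. For large $N$, the event $E_1$ has probability at least $1-2e^{-P/6}$, and
$$\mathbb E\big[\mathbf 1_{E_1}\|\hat g-f\|_{\mathcal P}^2\big]=O\big(N^{-2/3}(\log N)^{2(d-1)/3}\big).$$

## 4 Discussion

**A condition on the inputs is necessary.** Let $\mathcal P$ be uniform on $P+1$ points whose representers $K_x$ are linearly independent, and let $N\ge P$. With positive probability, exactly $P$ of the points are observed. At the missing point, the features have an independent Gaussian component, so $\mathbb Eq(x)\ge c\,\mathbb E\operatorname{tr}M^{-1}$. This is infinite, because the diagonal entries of the inverse of a square Wishart matrix have law $1/\chi_1^2$. With noise of constant positive variance, the expected risk is therefore infinite. No distribution-free analogue of (1) holds for $\hat g$.

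**Related works on random features.** Rudi and Rosasco [20], and recently Wang [21], obtain optimal rates with a ridge penalty, bounded features, and a logarithmic factor in the number of features. Defilippis, Loureiro and Misiakiewicz [6] give multiplicative approximations of the risk. They require a positive penalty and a concentration property of the eigenfunctions, neither of which is assumed here.

The model closest to ours is that of Jacot et al. [11], who use Gaussian process features with fixed inputs. Their constants diverge as the penalty vanishes, and they examine the unpenalized case $P<N$ numerically. The results of [1, 13] allow zero penalty but concern proportional asymptotics. We know of no earlier counterpart of (5) for this estimate.

**Related works on least squares and sampling.** For a fixed subspace, Cohen, Davenport and Leviatan [4] obtain a leading constant tending to one, with truncation and logarithmic oversampling. Cohen and Dolbeault [5] reach a linear sampling budget by designing the points and weights. Theorem 4 uses the given i.i.d. points, equal weights, and any fixed oversampling ratio above one.

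The Sobolev rates themselves are known for other procedures. See [22] for kernel ridge regression with rough targets, [12] for noiseless i.i.d. samples, and [7] for the dependence on the noise level.

**Sources of the methods.** The exchangeability arguments follow [15, 16], and the variance term in (7) is from Mourtada [15]. Lemma 1 extracts moments from a Stein identity, in the spirit of [3]. Inequality (11) below is a sampling inequality of the type in [18]. Using cubes adapted to the local gaps in the sample follows [12]. The insertion of extra points in Lemma 10 is a finite-sample form of the Mecke formula for point processes.

## 5 Conclusion and future works

Under (S), ordinary least squares on scrambled wavelets needs neither truncation nor logarithmic oversampling. For $P_0\le P\le\theta N$ and constant noise variance, its risk is determined up to a factor $1+O(P/N)$ for every target. Our choices of $P$ depend on the smoothness and the noise level, and we have not studied an adaptive choice. The regime $P/N\to1$ is not covered, nor is a bound for Brownian sheets with no event excluded.

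## References

[1] F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM J. Math. Data Sci.*, 2024.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

[4] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.

[5] A. Cohen, M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. arXiv:2105.05545.

[6] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[7] R. DeVore, R. Nowak, R. Parhi, G. Petrova, J. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

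[9] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.

[10] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

[11] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

[12] D. Krieg, E. Novak, M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 2022.

[13] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

[14] O.-A. Maillard, R. Munos. Brownian motions and scrambled wavelets for least-squares regression. INRIA report, 2010.

[15] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

[16] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.

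[17] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.

[18] F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

[19] A. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 1985.

[20] A. Rudi, L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.

[21] C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.

[22] H. Zhang, Y. Li, W. Lu, Q. Lin. On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.

## A Proof of Theorem 4

Constants $c,C$ may change from line to line. We take $P_0$, and hence $N$, sufficiently large. Put
$$\nu=\frac{2s}d-1,\qquad\lambda=P^{-2s/d},\qquad\gamma_0=N\lambda,\qquad\epsilon=\frac{1-\theta}8,\qquad j=\lceil(1+2\epsilon)P\rceil .$$
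Then $j\le(1-3\epsilon)(N-1)$. Let $f_0$ attain $\mathcal A=\mathcal A(f,\lambda)$, and let $\rho=f-f_0$.

We use two standard facts about Sobolev spaces. Let $|u|_{s,B}$ be the Sobolev–Slobodeckij seminorm on a cube $B$ of side $h$. Over disjoint cubes, $\sum_B|u|_{s,B}^2\le C\|u\|^2$. The first fact follows from the Bramble–Hilbert lemma [10], Sobolev embedding and scaling: the $L^2(B)$ projection $\Pi_B$ onto polynomials of degree less than $s$ satisfies
$$\sup_B|u-\Pi_Bu|^2\le Ch^{2s-d}|u|_{s,B}^2.\tag{8}$$
The second concerns disjointly supported translates $b_i$ of a fixed smooth bump, rescaled to width $1/m$:
$$\Big\|\sum_ic_ib_i\Big\|^2\le Cm^{2s-d}\sum_ic_i^2.\tag{9}$$
This is immediate for integer orders and follows by interpolation for the others.

### A.1 The spectrum of the Gram matrix

**Lemma 9.** *There are $c_1,c_2>0$ such that, for a sample of $N$ or $N-1$ inputs,*
$$\mathbb P(\kappa_j<c_1u\gamma_0)\le u^{c_2N}\qquad(0<u\le1).$$
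*There are also deterministic $\gamma_1,\gamma_2\asymp\gamma_0$ such that $\kappa_j\ge c_1\gamma_0/2$ implies*
$$\hat\gamma\in I=[\gamma_1,\gamma_2],\qquad D(\hat\gamma)\ge cP.\tag{10}$$

**Proof.** By monotonicity, it suffices to prove the first claim for $n=N-1$ inputs. Fix an integer $m$, and let $S=\lceil d/\epsilon\rceil$. Consider the $S$ grids of mesh $1/m$ shifted by $i(1,\dots,1)/(Sm)$, for $0\le i<S$. The *core* of a cell consists of its points at distance at least $1/(2Sm)$ from its boundary. Each point is outside the cores for at most $d$ grids. So some grid has at least $(1-\epsilon)n$ inputs in its cores.

At most $(m+1)^d$ cores of that grid meet $\mathcal X$. Call a core *heavy* if it contains at least $\epsilon n/(m+1)^d$ inputs. Suppose there are $j$ heavy cores, and take bumps equal to one on them and supported in their cells. Then (9) and the min–max principle give $\kappa_j\ge cNm^{-2s}$.

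Otherwise, at least $(1-2\epsilon)n$ inputs lie in some $j$ cells. Put $w=m^d/j$. For $w$ larger than a constant, this event has probability at most
$$S\binom{(m+1)^d}{j}2^n(C/w)^{(1-2\epsilon)n}\le(C'/w)^{\epsilon n},$$
because the binomial coefficient is at most $(3\cdot2^dw)^{(1-3\epsilon)n}$. Choosing the least $m$ with $w\ge C'u^{-d/(2s)}$ proves the first claim.

Now suppose $\kappa_j\ge c_1\gamma_0/2$, and set $\gamma_1=\epsilon c_1\gamma_0/(2+2\epsilon)$. Then
$$F(\gamma_1)\ge\frac{j\kappa_j}{\kappa_j+\gamma_1}\ge(1+\epsilon)P,$$
so $\hat\gamma\ge\gamma_1$.

For the upper bound, partition $\mathcal X$ into cubes of side $\asymp P^{-1/d}$ so that the common kernel of the $\Pi_B$ has codimension at most $P/2$. By (8), the projection of any $K_x$ onto this kernel has squared norm at most $CP^{-\nu}$. Hence $\sum_{i>P/2}\kappa_i\le CNP^{-\nu}=CP\gamma_0$. Since $P\le P/2+\sum_{i>P/2}\kappa_i/\hat\gamma$, we get $\hat\gamma\le\gamma_2=C\gamma_0$.

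Finally, (2) gives $\epsilon P\le F(\gamma_1)-F(\hat\gamma)\le D(\hat\gamma)\gamma_2/\gamma_1$. ∎

### A.2 Gaps in the sample

Consider the dyadic subcubes $B$ of $\mathcal X$ with side $h\ge P^{-1/d}$. Give $B$ the weight $t_B=Ph^d\ge1$. Split it into $\Lambda^d$ equal cells, where $\Lambda$ is a constant chosen as follows. By Markov's inequality for polynomials, if $\Lambda$ is large, every polynomial $p$ of degree less than $s$ satisfies $|p|\ge\frac12\sup_B|p|$ throughout some cell.

Call $B$ *good* if each cell contains at least $n_0=\lceil N/P\rceil$ inputs. For good $B$, apply the preceding property to $\Pi_Bu$ and average over $n_0$ inputs in that cell. With (8) and $h^{2s-d}=(P/N)t_B^\nu\gamma_0$, this gives
$$\sup_Bu^2\le C\frac PNt_B^\nu\Big(\sum_{x_n\in B}u(x_n)^2+\gamma_0|u|_{s,B}^2\Big).\tag{11}$$
Since $\langle K_x,R_\gamma K_x\rangle=\sup_{u\ne0}u(x)^2/\langle u,(A+\gamma)u\rangle$, it follows that
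$$\langle K_x,R_\gamma K_x\rangle\le C\frac PNt_B^\nu\qquad(B\text{ good},\ x\in B,\ \gamma\in I).\tag{12}$$

Let $t(x)$ be the weight of the smallest good cube containing $x$, with $t(x)=P$ if there is none. For $t_B$ larger than a constant, Chernoff's bound gives
$$\mathbb P(B\text{ is not good})\le C\exp(-ct_BN/P),\tag{13}$$
and this remains true after deleting one input. Thus $\mathbb E\,t(x)^a\le C_a$ for every $a\ge0$, uniformly in $x$.

Deleting $x_n$ can only increase $t(x)$, and it makes $t(x)$ independent of $x_n$. Therefore
$$\mathbb E[J\,t(x)^a]\le C_aN\mathcal A,\qquad\text{where }J=\sum_n\rho(x_n)^2+\gamma_0\|f_0\|^2.\tag{14}$$

Define $G=\{\kappa_j\ge c_1\gamma_0/2\text{ and }\mathcal X\text{ is good}\}$. By Lemma 9 and (13), $\mathbb P(G^c)\le C\exp(-cN)$.

### A.3 The ridge error in the gaps

The ridge error and the gaps depend on the same inputs. We separate them by inserting a fixed number of extra points into a gap.

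**Lemma 10.** *For every $a\ge0$,*
$$\mathbb E\Big[\mathbf 1_G\int t^a\,(f_{\hat\gamma}-f)^2\,d\mathcal P\Big]\le C_a\,\mathcal A .$$

**Proof.** Put $u_\gamma=f_\gamma-f_0$. Since $\mathbb E\int t^a\rho^2d\mathcal P\le C_a\mathcal A$, it suffices to prove the bound with $u_{\hat\gamma}$ in place of $f_{\hat\gamma}-f$. Let $U_B=\sup_{\gamma\in I}\sup_Bu_\gamma^2$.

*Local energies.* Fix an integer $m\ge0$, and add independent inputs $z_1,\dots,z_m\sim\mathcal P$. Bars denote quantities computed from all $N+m$ inputs. Goodness always refers to the original sample. With sums over the enlarged sample, set
$$[u]_B^2=\sum_{x\in B}u(x)^2+\gamma_0|u|_{s,B}^2,\qquad\mathcal E_B=\sup_{\gamma\in I}[\bar u_\gamma]_B^2+\sum_{x\in B}\rho(x)^2 .$$
Each $\mathcal E_B$ is a symmetric function of the $N+m$ inputs. We claim that, over the cubes of any one side,
$$\sum_B\mathbb E\,\mathcal E_B\le C_mN\mathcal A.\tag{15}$$

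Comparing the ridge objective with its value at $f_0$ gives $\sum_x(\bar f_\gamma-f)(x)^2+\gamma\|\bar f_\gamma\|^2\le C\bar J$ on $I$. Hence $\sum_B[\bar u_{\gamma_1}]_B^2\le C\bar J$. The derivative $v_\gamma=\gamma\,\partial_\gamma\bar f_\gamma=-\gamma\bar R_\gamma\bar f_\gamma$ satisfies
$$\sum_B[v_\gamma]_B^2\le C\langle v_\gamma,(\bar A+\gamma)v_\gamma\rangle\le C\gamma\|\bar f_\gamma\|^2\le C\bar J .$$
Since $\gamma_2/\gamma_1$ is bounded,
$$\sup_{\gamma\in I}[\bar u_\gamma]_B^2\le2[\bar u_{\gamma_1}]_B^2+C\int_I[v_\gamma]_B^2\,\frac{d\gamma}\gamma .$$
Summing over $B$ and taking expectations proves (15).

*Effect of the extra points.* The normal equations give
$$(\bar f_\gamma-f_\gamma)(x)=\sum_{i=1}^m\langle K_x,R_\gamma K_{z_i}\rangle\,(\rho-\bar u_\gamma)(z_i).$$
Suppose $B$ is good and contains every $z_i$. Bound $\bar u_\gamma$ by (11), and bound the coefficients above by (12) and Cauchy–Schwarz. We obtain
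$$U_B\le C_m\frac PNt_B^{2\nu}\,\mathcal E_B.\tag{16}$$

*Exchangeability.* Let $H$ be a cell of a dyadic child of $B$. Let $O_{B,H}$ be the event that $B$ is good and $H$ contains fewer than $n_0$ original inputs. By independence,
$$\mathbb E[\mathbf 1_{O_{B,H}}U_B]=\mathcal P(H)^{-m}\,\mathbb E[\mathbf 1_{O_{B,H}}\mathbf 1_{\{z_1,\dots,z_m\in H\}}U_B].$$
On the event on the right, (16) holds and $H$ contains at most $n_0+m$ points of the enlarged sample. Given an unordered enlarged sample with this last property, the probability that its last $m$ points all lie in $H$ is at most $((n_0+m)/N)^m$. Since $\mathcal E_B$ is symmetric and $\mathcal P(H)\ge ct_B/P$,
$$\mathbb E[\mathbf 1_{O_{B,H}}U_B]\le C_m\frac PNt_B^{2\nu}\Big(\frac{n_0+m}{N\mathcal P(H)}\Big)^m\mathbb E\,\mathcal E_B\le C_m\frac PNt_B^{2\nu-m}\,\mathbb E\,\mathcal E_B.\tag{17}$$

*Summation.* On $G$, every $x$ lies in a smallest good cube $B$, and $\mathcal P(B)\le Ct_B/P$. Cubes of the least allowed side have $t_B<2^d$. By (15) and (16) with $m=0$, they contribute at most $C_a\mathcal A$.

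For any larger $B$, the child containing $x$ is not good. So $O_{B,H}$ holds for one of $(2\Lambda)^d$ cells $H$. Choose $m=\lceil a+2\nu+2\rceil$. By (15) and (17), the cubes of weight $t$ contribute at most $C_at^{1+a+2\nu-m}\mathcal A\le C_a\mathcal A/t$. The weights grow geometrically, so these contributions sum to at most $C_a\mathcal A$. ∎

### A.4 The exceptional event

Fix $0<\alpha<\min(1,s-d/2)$, and let $\|\cdot\|_*$ be the $C^\alpha$ norm. Sobolev embedding and Kolmogorov's continuity theorem give $\mathbb E\|\psi_p\|_*^4\le C$.

We have $M\succeq\kappa_jW$, where $W$ is a standard $P\times P$ Wishart matrix with $j$ degrees of freedom. The diagonal entries of $W^{-1}$ have law $1/\chi^2_{j-P+1}$, so
$$\mathbb E(\operatorname{tr}W^{-1})^2\le\frac{P^2}{(j-P-1)(j-P-3)}\le C .$$
By Cauchy–Schwarz, $Y=\|M^{-1}\|_{\rm op}\sum_p\|\psi_p\|_*^2$ has mean at most $CP/\kappa_j$ given the inputs. Moreover,
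$$\sup_xq(x)\le Y,\qquad\|\hat g\|_*^2\le Y\sum_ny_n^2 .$$

Let $V=\mathbf 1_{G^c}(1+\gamma_0/\kappa_j)$. Deleting one input, with $j,n_0,\gamma_0$ held fixed, can only increase $V$. After deletion its mean is at most $C\exp(-cN)$, by (13) and by Lemma 9 with $u=2^{-i}$, $i\ge1$. Hence
$$\mathbb E[Vy_n^2]\le C\exp(-cN)(\|f\|_{\mathcal P}^2+\sigma^2).$$
Absorbing powers of $N$ into the exponential, we get
$$\mathbb E[\mathbf 1_{G^c}\sup_xq(x)]\le C\exp(-cN),\qquad\mathbb E[\mathbf 1_{G^c}\|\hat g\|_*^2]\le C\exp(-cN)(\|f\|_{\mathcal P}^2+\sigma^2).\tag{18}$$
Apply this without noise, and use $\|f\|_{\mathcal P}^2\le C\mathcal A/\lambda$. It gives
$$\mathbb E[\mathbf 1_{G^c}\|e\|_{\mathcal P}^2]\le C\exp(-cN)\,\mathcal A.\tag{19}$$

### A.5 Lower bound on the approximation error

Expand the features in an orthonormal eigenbasis of their covariance operator on $L^2(\mathcal P)$. Their $i$-th coordinates form the vector $\sqrt{\mu_i}\,\zeta_i$, where the $\zeta_i$ are independent $\mathcal N(0,I_P)$ vectors. By (9) and the min–max principle, $\mu_i\ge ci^{-2s/d}$.

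Let $\Pi$ be the projection onto $\mathcal G_P$. Changing the sign of one $\zeta_i$ shows that $\mathbb E\Pi$ is diagonal. By Sherman–Morrison,
$$1-\Pi_{ii}=\frac1{1+\mu_iT_i},\qquad T_i=\zeta_i^\top\Big(\sum_{l\ne i}\mu_l\zeta_l\zeta_l^\top\Big)^{-1}\zeta_i .$$
Keep only $2P+1$ indices $l\le2P+2$ in the sum. The formula for the inverse Wishart mean then gives $\mathbb ET_i\le1/\mu_{2P+2}$. If $f_i$ are the coordinates of $f$, Jensen's inequality yields
$$a_P(f)\ge\sum_if_i^2\frac{\mu_{2P+2}}{\mu_i+\mu_{2P+2}}=\mathcal A(f,\mu_{2P+2})\ge c\,\mathcal A.\tag{20}$$

### A.6 Conclusion of the proof

On $G$, (10) allows us to use (4) with $\gamma=\hat\gamma$ and $k=4$. With (12) and $\hat\gamma\|f_{\hat\gamma}\|^2\le CJ$, this gives
$$\|q(x)\|_4\le C\frac PNt(x)^\nu,\qquad\|e(x)\|_4^2\le2(f_{\hat\gamma}-f)(x)^2+C\frac JNt(x)^\nu .$$
Evaluate $e$ and $q$ at an independent point $X\sim\mathcal P$. Cauchy–Schwarz over the features, (14) and Lemma 10 give
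$$\mathbb E[\mathbf 1_Ge^2]\le C\mathcal A,\qquad\mathbb E[\mathbf 1_Ge^2q]\le C\frac PN\mathcal A,\qquad\mathbb E[\mathbf 1_Gq^2]\le C\frac{P^2}{N^2}.\tag{21}$$
Since $a_P(f)\le\mathbb Ee^2$, the bounds (19), (20) and (21) prove (6).

Now refit noiseless least squares on $x_1,\dots,x_N,X$. The matrix $M$ is almost surely invertible, since the inputs are distinct. By Sherman–Morrison, the leverage of $X$ is $q/(1+q)$ and its residual is $e/(1+q)$. The leverages sum to $P$. Given the features, the expected mean squared residual is at most $\inf_{g\in\mathcal G_P}\|f-g\|_{\mathcal P}^2$. Exchangeability therefore gives
$$\mathbb E\frac q{1+q}=\frac P{N+1},\qquad\mathbb E\frac{e^2}{(1+q)^2}\le a_P(f).\tag{22}$$

We have $q-q/(1+q)\le\min(q,q^2)$ and $1-(1+q)^{-2}\le\min(1,2q)$. Combining these with (18)–(22),
$$\mathbb Eq\le\frac PN+\mathbb E[\mathbf 1_Gq^2]+\mathbb E[\mathbf 1_{G^c}q]\le\Big(1+C\frac PN\Big)\frac PN,$$
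$$\mathbb Ee^2\le a_P(f)+2\,\mathbb E[\mathbf 1_Ge^2q]+\mathbb E[\mathbf 1_{G^c}e^2]\le\Big(1+C\frac PN\Big)a_P(f).$$
With (3), this proves (5).

Finally, Jensen's inequality and (22) give $\mathbb Eq\ge P/(N+1-P)$. Together with $\mathbb Ee^2\ge a_P(f)$ and equality in (3), this proves (7). ∎

## B Proof of Theorem 6

Use Appendix A with $\theta=1/2$, and let $k=\log N$. If $P_0$ is large, then $k\ge2$ and $D(\hat\gamma)\ge17k$ on $G$.

Fix inputs in $G$. Since $f\in\mathcal K$,
$$\|f_\gamma\|\le\|f\|,\qquad(f_\gamma-f)(x)^2\le\gamma\langle K_x,R_\gamma K_x\rangle\|f\|^2 .$$
Given the features, $(\hat g-\hat g_0)(x)$ is sub-Gaussian with variance parameter $\sigma^2q(x)$. So (4) and (12) give
$$\big(\mathbb E_{\xi,\eta}|(\hat g-f)(x)|^k\big)^{2/k}\le C\big(\gamma_0\|f\|^2+k\sigma^2\big)\frac PN\sup_zt(z)^\nu .$$
Because $N/P\ge\log N$, a union bound in (13) gives $\mathbb E\sup_zt(z)^\nu\le C$.

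Take a grid of mesh $N^{-b}$, where $b$ is a constant. Its cardinality raised to the power $2/k$ is bounded. The expected maximum of $\mathbf 1_G(\hat g-f)^2$ over the grid therefore satisfies the claimed bound, since $\gamma_0P/N=P^{1-2s/d}$.

The estimate for $Y$ in A.4 gives $\mathbb E[\mathbf 1_G\|\hat g-f\|_*^2]\le CN^{\nu+2}(\|f\|^2+\sigma^2)$. Choose $b$ with $2\alpha b\ge2\nu+3$. Passing from the grid to $\mathcal X$ then costs at most $CN^{-\nu-1}(\|f\|^2+\sigma^2)$, which is dominated by the claimed bound. The contribution of $G^c$ is also dominated by it, by (18). ∎

## C Proofs of Theorem 7 and Lemma 8

**Proof of Theorem 7.** Add an independent input $X=x_{N+1}$, and use bars for the enlarged sample. By (3) and Minkowski's inequality,
$$\|\mathcal R_k\|_k\le\mathbb E\big[\mathbf 1_{E_k}\big(\|e(X)\|_{2k}^2+\sigma^2\|q(X)\|_{2k}\big)\big].$$

When $\bar r>P$, let $\gamma$ solve $\bar F(\gamma)=P$. This is a symmetric function of the $N+1$ inputs. Interlacing gives $F\le\bar F\le F+1$. So on $E_k$ we have $\gamma\ge\hat\gamma\ge\Phi^2$ and $|F(\gamma)-P|\le1$.

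If all the $p_j$ move in the same direction, $D$ changes by no more than $F$ does. Hence $D(\gamma)\ge35k-1\ge34k$ and $\bar D(\gamma)\le D(\gamma)+1\le2D(\gamma)$. In particular, (4) applies with moment $2k$.

Put $w=\langle K_X,R_\gamma K_X\rangle\le1$. By Sherman–Morrison,
$$R_\gamma K_X=(1+w)\bar R_\gamma K_X,\qquad(f_\gamma-f)(X)=(1+w)(\bar f_\gamma-f)(X).$$
Fix $f_0\in\mathcal K$, and let $\bar J=\sum_{n\le N+1}(f-f_0)(x_n)^2+\gamma\|f_0\|^2$. The ridge objectives give
$$\gamma\|f_\gamma\|^2\le\bar J,\qquad\sum_{n\le N+1}(\bar f_\gamma-f)(x_n)^2\le\bar J .$$
Thus, on $E_k$,
$$\|q(X)\|_{2k}\le5\langle K_X,\bar R_\gamma K_X\rangle,\qquad\|e(X)\|_{2k}^2\le8(\bar f_\gamma-f)(X)^2+Ck\bar J\,\frac{\gamma\|\bar R_\gamma K_X\|^2}{\bar D(\gamma)}.$$

In these upper bounds, replace $E_k$ by the larger symmetric event $\{\bar r>P\}$, and average over the position of $X$. Since
$$\sum_{n\le N+1}\langle K_{x_n},\bar R_\gamma K_{x_n}\rangle=P,\qquad\sum_{n\le N+1}\gamma\|\bar R_\gamma K_{x_n}\|^2=\bar D(\gamma),$$
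we obtain
$$\|\mathcal R_k\|_k\le\frac{5\sigma^2P+Ck\,\mathbb E[\mathbf 1_{\{\bar r>P\}}\bar J]}{N+1}.$$

For $m<P$, the equation $\bar F(\gamma)=P$ implies $\gamma\le\sum_{j>m}\bar\kappa_j/(P-m)$. The sum is at most the trace of $\bar A$ on the complement of the first $m$ eigenvectors of $\Sigma$. That trace has mean $(N+1)\sum_{j>m}\mu_j$. Hence $\mathbb E[\mathbf 1_{\{\bar r>P\}}\gamma]\le(N+1)\lambda_P$. Minimizing over $f_0$ finishes the proof. ∎

**Proof of Lemma 8.** Fix $\gamma\ge\Phi^2$. Let $s_n=\langle K_{x_n},R_\gamma K_{x_n}\rangle$, and let $F_{-n}$ be $F(\gamma)$ computed without $x_n$. Since $\gamma\|R_\gamma K_{x_n}\|^2\le s_n-s_n^2$,
$$0\le F-F_{-n}=\frac{\gamma\|R_\gamma K_{x_n}\|^2}{1-s_n}\le s_n\le1,\qquad\sum_ns_n=F .$$
So $F$ is self-bounding. By [2, Theorem 6.12],
$$\mathbb P(F\ge\mathbb EF+u)\le\exp\Big(-\frac{u^2}{2\mathbb EF+2u/3}\Big),\qquad\mathbb P(F\le\mathbb EF-u)\le\exp\Big(-\frac{u^2}{2\mathbb EF}\Big).$$

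Concavity gives $\mathbb EF\le d_{\rm eff}(\gamma/N)$. For a lower bound, write $s_n=w_n/(1+w_n)$, where $w_n\le1$ is the same quadratic form with $x_n$ deleted from $A$. Convexity of the operator inverse gives $\mathbb Ew_n\ge\operatorname{tr}\,\Sigma(N\Sigma+\gamma)^{-1}$. Hence $\mathbb EF\ge\frac12d_{\rm eff}(\gamma/N)$.

It follows that $F(N\lambda')\ge2P$ and $F(N\lambda'')\le P$, except with probability at most $\exp(-P/2)+\exp(-3P/16)$. In that case $r>P$ and $\Phi^2\le N\lambda'\le\hat\gamma\le N\lambda''$. By (2),
$$P\le F(N\lambda')-F(\hat\gamma)\le D(\hat\gamma)\,\lambda''/\lambda',$$
so $D(\hat\gamma)\ge35k$. ∎
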